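# The Statistical-Computational Frontier in Uncertainty Quantification of Bagging: A Phase Transition at Half-Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging $D$ bags approximates a fully bagged estimator with error of order $D^{-1/2}$. We ask whether a confidence interval of that order is available at the same cost. The answer depends on the fraction $p$ of the data contained in a bag. Consider bounded black-box learners for which the influence of one observation on the ensemble vanishes, and problems whose sampling error vanishes. Outside a trivial regime, the shortest valid interval computable from $D$ calls has length of order $D^{-1/2}$ if $p<1/2$, and length $D^{-(1-p)}e^{\Theta(\sqrt{\log D})}$ if $1/2\le p<1$. For classical bootstrap bagging, reaching accuracy $\varepsilon$ thus takes order $\varepsilon^{-2}$ calls, while certifying it takes $\varepsilon^{-e-o(1)}$, where $e=2.718\ldots$ The lower bound covers all adaptive procedures. The upper bound is attained by a multilevel version of the cheap bootstrap, which has finite-sample coverage without a central limit theorem or a non-degeneracy condition. Its analysis rests on a reverse hypercontractive inequality for U-statistics of arbitrary order.

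## 1 Introduction

Bagging trains a base learner on many resamples of one dataset and averages the outputs [5, 7]. Random forests are the best-known example [6], and the same construction gives optimality bounds in stochastic optimization [15]. Its cost is the number of calls to the base learner.

A confidence interval for the mean of a bagged estimator must account for both the data and the random choice of bags, and it is not clear how many more calls this takes. RoyChowdhury and Lam [23] recently showed that a constant factor suffices in one regime. Their cheap bootstrap interval is asymptotically exact when the bag size $k$ grows more slowly than $n^{1/4}$, one observation moves the learner by $O(1/k)$, the first-order variance is non-degenerate, and there are enough bags. Practical bags are much larger, and typically contain a fixed fraction of the $n$ observations. This leaves open whether inference is always about as cheap as bagging, and what it costs when it is not.

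The goal of this paper is to answer both questions. Let $p$ be the limiting fraction of the data in a bag. Let $\Lambda(D)$ be the length of the shortest valid interval from $D$ calls once sampling error has vanished, as defined in Section 2. Under the conditions of Theorem 1,

$$
\Lambda(D)=\begin{cases}\Theta(D^{-1/2}), & 0\le p<1/2,\\[2pt] D^{-(1-p)}\,e^{\Theta(\sqrt{\log D})}, & 1/2\le p<1.\end{cases}
$$

So inference costs a constant multiple of bagging if and only if $p<1/2$. Half-sampling itself is on the expensive side, and beyond it the exponent is the out-of-bag fraction. Both bounds come from finite-sample statements.

There are two main ideas. The first is the source of the extra cost. Bags from one dataset overlap, so an event of probability $\pi$ for a fresh sample can have frequency as low as about $\pi^{1/(1-p)}$ among bags. Such an event shifts the target without appearing in the ensemble. We turn this into a lower bound for every procedure, and prove a matching converse: up to the effect of a few observations, nothing is hidden better than this.

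The second idea is an allocation of calls that finds these events despite Monte Carlo noise. Its first level resembles the cheap bootstrap, with few resamples and many bags in each. Later levels use more resamples and fewer bags. All levels together cost no more than the original ensemble.

Section 2 sets up the problem and Section 3 reviews earlier work. Section 4 describes the procedure, and Section 5 states the theory. Section 6 gives applications and Section 7 discusses limitations. All proofs are in the Appendix.

## 2 Problem Setup

The data $\xi_1,\ldots,\xi_n$ are i.i.d. from an unknown law $P$ on an uncountable standard Borel space $\Xi$. A base learner is a real function $H_k(x_1,\ldots,x_k;\omega)$ of $k$ observations and a random seed. Its mean over the seed, $h_k$, is symmetric. A *call* submits a point of $\Xi^k$ and receives the value of $H_k$ with a fresh seed.

### 2.1 Bagging Procedure

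A bag consists of $k$ indices drawn uniformly from $\{1,\ldots,n\}$, without or with replacement. Averaging $h_k$ over all bags gives the complete estimator, written $U_{n,k}$ in the first case and $V_{n,k}$ in the second. The average of $D$ calls on independent bags without replacement is $U_{n,k,D}$.

The target $W$ is the expectation of the complete estimator. Without replacement, $W=\mathbb E\,h_k(\xi_1,\ldots,\xi_k)$. With replacement, $W=\mathbb E V_{n,k}$. For bounded learners these differ by $O(k^2/n)$, which is negligible in the range of [23] but not in ours.

Let $N$ be the number of distinct indices in a bag. The *in-bag fraction* is

$$
p_n=\frac{\mathbb EN}{n}=\begin{cases}k/n&\text{without replacement},\\ 1-(1-1/n)^k&\text{with replacement}.\end{cases}
$$

### 2.2 Confidence Intervals and Validity Notion

A function has *sensitivity* at most $\delta$ if replacing any one argument changes it by at most $\delta$.

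**Assumption 1.** $H_k$ takes values in an interval of length $R$.

**Assumption 2.** $h_k$ has sensitivity at most $\delta$, where $0<\delta\le R$.

For $\delta=R$ the second assumption is vacuous. The stability condition of [23] corresponds to $\delta=K/k$.

A *procedure with budget $D$* knows $n,k,R,\delta$, sees the data, makes at most $D$ calls, and returns an interval $I$. Its calls may be adaptive and randomized, and may contain repeated or synthetic observations. The procedure is *valid* if

$$
\mathbb P(W\in I)\ge1-\alpha\quad\text{for every problem }(P,H_k)\text{ satisfying Assumptions 1 and 2}.
$$

To isolate the price of computation, set $R=1$ and fix sequences $k=k_n$ and $\delta=\delta_n$. Call a sequence of such problems *consistent* if the complete estimator minus $W$ tends to zero in probability. The *frontier* is

$$
\Lambda(D)=\inf_{(I_n)}\ \sup_{\text{consistent sequences}}\ \limsup_{n\to\infty}\ \mathbb E|I_n|,
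$$

where the infimum is over sequences of valid procedures with budget $D$. Coverage is required on all problems, and length is measured on those where bagging succeeds. On the same problems, the worst limiting root mean squared error of a $D$-bag average is $1/(2\sqrt D)$.

**Notation.** We write $\|X\|_a=(\mathbb E|X|^a)^{1/a}$ for every $a\ne0$, including negative $a$. For a symmetric function $G$ of $m$ arguments, $U_n(G)$ is its average over all $m$-subsets of the data. Logarithms are natural, and the positive constants $c,C$ may change from line to line.

## 3 Existing Approaches and Challenges

Table 1 compares the available guarantees.

| Approach | Bag size | Main requirements | Coverage |
|---|---|---|---|
| Normal approximation [1, 21, 26] | $k=o(n)$ | Control of higher-order terms, variance estimate | Asymptotic |
| Cheap bootstrap [23] | $k=o(n^{1/4})$ | $\delta=O(1/k)$, non-degeneracy | Asymptotic |
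| Empirical Bernstein [18] | Not restricted directly | Small second differences, complete estimator | Finite-sample |
| This paper | Any in-bag fraction below 1 | Assumptions 1 and 2 | Finite-sample, any $D$ |

*Table 1: Approaches to inference for bagged estimators.*

### 3.1 Intervals Based on Asymptotic Normality

Central limit theorems for subsampled ensembles appear in [19, 21, 26]. They are combined with the infinitesimal jackknife [27] or with little bags built on half-samples [1, 22, 25]. Xu, Zhu and Shao [28] give an unbiased variance estimator for $k\le n/2$ and prove ratio consistency for $k=o(\sqrt n)$. The cheap bootstrap [14, 23] replaces variance estimation with a Student pivot. When $k$ is proportional to $n$, however, a bagged estimator need not be asymptotically normal [7].

### 3.2 Finite-Sample Intervals

Maurer and Pontil [18] prove an empirical Bernstein inequality for statistics with first differences $O(1/n)$ and mixed second differences $O(1/n^2)$. Their variance estimate uses about $n^2$ exact evaluations of the statistic. We impose no condition on second differences and count individual calls.

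### 3.3 Limits of Black-Box Inference

In the tradition of Bahadur and Savage [2], Luo and Barber [16] show that black-box tests of an algorithm's risk have little power unless the dataset is much larger than the training size. They study computational constraints on testing stability in [17]. Our oracle model follows theirs, and Theorem 3(a) is a rare-observation argument of the same kind. The obstruction in Theorem 3(b) is different, since it persists when every observation has vanishing influence. To our knowledge, neither the exponent $1-p$ for interval length nor the resulting transition has appeared before.

## 4 Our Approach: The Multilevel Cheap Bootstrap Interval

### 4.1 Main Procedure

We describe the procedure for bags without replacement. Choose a resample size $m$ with $k\le m<n$, an exponent $q>1$, and $s,\lambda>0$ such that

$$
\frac mn\,(1+s)\,e^{2(2+s)\lambda}\le1-\frac1q. \tag{1}
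$$

Suitable $s$ and $\lambda$ exist exactly when $1/q<1-m/n$. Put $\gamma=\alpha/4$ and, for $j\ge1$,

$$
B_j=\left\lceil16\cdot2^j\log(2^j/\gamma)\right\rceil,\qquad L_j=\left\lfloor\frac{D}{j(j+1)B_j}\right\rfloor .
$$

Let $J$ be the largest $j$ with $L_j\ge1$, or $0$ if there is none.

**Algorithm 1 (Multilevel cheap bootstrap interval).**

- **Step 0 (Original estimate).** Compute $\hat U=U_{n,k,D}$.
- **Step 1 (Resampling levels).** Independently for $j\le J$ and $b\le B_j$, draw a uniform $m$-subset $A_{jb}$ of the data. Let $\hat U_{jb}$ be the average of $L_j$ calls on independent bags from $A_{jb}$. Put $M_j=\max_b|\hat U_{jb}-\hat U|$.
- **Step 2 (Scale estimate).** Compute
$$S=\sum_{j=1}^J2^{-j/q}\left(M_j+\frac R{L_j}\right)+2^{-J/q}R.$$
- **Step 3 (Interval).** Return $I=[\hat U\pm t_\alpha(S+\kappa)]$, where
$$t_\alpha=5\gamma^{-1-1/(sq)},\qquad \kappa=\frac{q\delta k}{\lambda m}.$$

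Since $\sum_j1/(j(j+1))=1$, the algorithm makes at most $2D$ calls.

### 4.2 Explanation and Conceptual Distinctions

Suppose the learner depends on a standardized sum over its bag. Given the data, that sum behaves like $\sqrt p\,Z+\sqrt{1-p}\,Z'$, where $Z$ is fixed and $Z'$ is standard normal. It exceeds a high level $y$ with probability $\pi\approx e^{-y^2/2}$ on a fresh sample, but with frequency about $\pi^{1/(1-p)}$ among bags. An unseen contribution of size $D^{-(1-p)}$ therefore cannot be excluded after $D$ calls. For $p>1/2$ this exceeds the Monte Carlo error.

The same calculation suggests the remedy. The $L^q$ spread across resamples gives an event of frequency $\pi^{1/(1-p)}$ the weight $\pi^{1/(q(1-p))}$. This is at least $\pi$ when $q\ge1/(1-p)$. The statistic $S$ is an upper confidence bound on that spread, with level $j$ looking for events of frequency $2^{-j}$. Rarer events matter only when they are large, so fewer inner bags suffice to detect them.

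Centering the resample estimates at $\hat U$ comes from the cheap bootstrap [14, 23], and nesting bags in subsamples comes from little bags [25]. The geometric allocation is borrowed from multilevel Monte Carlo [10] and from searches for a rare biased coin [12].

## 5 Main Theory

### 5.1 The Frontier

**Theorem 1.** *Let $0<\alpha\le1/10$ and $p_n\to p\in[0,1)$. The following hold for bags drawn with or without replacement, with constants independent of $D$.*

*(a) If $\delta_np_n\not\to0$, then $\inf_D\Lambda(D)>0$.*

*(b) If $\delta_np_n\to0$ and $p<1/2$, then for all $D\ge1$,*
$$cD^{-1/2}\le\Lambda(D)\le CD^{-1/2}.$$

*(c) If $\delta_np_n\to0$, $p\ge1/2$ and $\delta_n\sqrt n\not\to0$, then for all large $D$,*
$$D^{-(1-p)}e^{c\sqrt{\log D}}\le\Lambda(D)\le D^{-(1-p)}e^{C\sqrt{\log D}}.$$

The omitted case $\delta_n\sqrt n\to0$ is trivial. There the Efron–Stein inequality makes the sampling variance vanish uniformly over the class, and Chebyshev's inequality gives the rate $D^{-1/2}$.

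When $k=o(n)$, part (b) applies to all bounded learners, with no stability condition. The transition occurs at $k=n/2$ without replacement and at $k=n\log2$ with replacement. Breiman's choice, $k=n$ with replacement, has $1-p=1/e$ and gives the cost $\varepsilon^{-e-o(1)}$.

### 5.2 Inference for Bagging without and with Replacement

The upper bounds follow from a guarantee at every sample size and budget.

**Theorem 2.** *Under Assumptions 1 and 2 and condition (1), Algorithm 1 satisfies $\mathbb P(W\in I)\ge1-\alpha$. Moreover, for every $q'>q$,*

$$
\mathbb E|I|\le t_\alpha\left[C_1\left(\|U_{m,k}-W\|_{q'}+\frac{\delta k}{\lambda m}\right)+C_2R\,\psi_q(D)\right], \tag{2}
$$

*where*

$$
\psi_q(D)=\begin{cases}D^{-1/2},&q<2,\\ D^{-1/q}\log^3(2D),&q\ge2.\end{cases}
$$

*The constant $C_1$ depends only on $\alpha,q,q'$. The constant $C_2$ depends only on $\alpha,q$, and only on $\alpha$ when $q\ge2$.*

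The three terms represent sampling error, the effect of one observation, and computation. If $m/n$ stays bounded below $1/2$, we may take $q<2=q'$. The first term is then a standard deviation, and the last has the Monte Carlo rate.

Sampling with replacement reduces to this case.

**Proposition 1.** *Let $1\le\tilde k\le n$, and let $\pi_n=\mathbb P(N>\tilde k)$ for a bag drawn with replacement. There is a learner $\tilde H$ of order $\tilde k$, each call of which uses one call of $H_k$, with these properties:*

1. *It has range at most $R$, and its mean has sensitivity at most $\delta k/\tilde k$.*
2. *Its complete estimator without replacement is within $R\pi_n$ of $V_{n,k}$ for every dataset.*

Applying Algorithm 1 to $\tilde H$ and widening by $R\pi_n$ on each side gives a valid interval for $\mathbb EV_{n,k}$.

### 5.3 Lower Bounds for All Procedures

**Theorem 3.** *Let $\alpha\le1/10$, and consider any valid procedure with budget $D$ under either sampling scheme. In (a) and (b), let $(P,H_k)$ be any problem with $P$ atomless that satisfies Assumptions 1 and 2 with $R/2$ and $\delta/2$.*

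*(a) At this problem, $\mathbb E|I|\ge\delta p_n/64$.*

*(b) For each $p_0\in(0,1/2)$ there are $c>0$ and $n_0$, depending only on $p_0$, such that*

$$
\mathbb E|I|\ge c\,\min\{R,\delta\sqrt n\}\;D^{-(1-p_n)}e^{c\sqrt{\log D}}
$$

*at this problem whenever $p_0\le p_n\le1-p_0$, $n\ge n_0$ and $\log D\le n^{1/4}$.*

*(c) At the learner that returns $0$ or $R$ by a fair coin toss, $\mathbb E|I|\ge R/(10\sqrt D)$.*

Parts (a) and (b) hold at every such problem, including constant learners. For deterministic $H_k$, they need validity only over deterministic learners.

Jackknife, little-bags and cheap bootstrap intervals collapse to a point at a constant learner. In the regime of Theorem 1(c), padding them by $O(D^{-1/2})$ therefore cannot make them valid. This does not conflict with their asymptotic guarantees, which concern smaller bags.

### 5.4 Development Roadmap

The upper bound needs the heuristic of Section 4.2 to hold for every learner, with no loss in the exponent. The following inequality provides this.

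**Theorem 4 (Reverse hypercontractivity for U-statistics).** *Suppose (1) holds. Let $G:\Xi^m\to(0,\infty)$ be symmetric, and let $\log G$ have sensitivity at most $\lambda$. Then for every $P$,*

$$
\|U_n(G)\|_{-s}\ge2^{-q}\,\|G\|_{1/q}.
$$

Reverse hypercontractivity is due to Borell [3]. Mossel, Oleszkiewicz and Sen [20] extended it to general product spaces, for noise that redraws coordinates from $P$, and we use the same tensorization. Subsampling cannot redraw from $P$, so it misses rare observations and some restriction on $G$ is needed. Restricting the increments of $\log G$ follows an idea of Bobkov and Ledoux [4].

Theorem 4 lets the spread across subsets of one dataset control the spread across fresh datasets.

**Proposition 2.** *Suppose (1) holds. Let $g:\Xi^m\to\mathbb R$ be symmetric, with mean $W$ and sensitivity at most $\lambda\kappa/q$ for some $\kappa>0$. Put $S_q(x)=U_n(|g-x|^q)^{1/q}$. With probability at least $1-2\gamma$,*

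$$
\mathbb E|g-W|\le4\gamma^{-1/(sq)}\big(S_q(x)+\kappa\big)\quad\text{for all }x\in\mathbb R .
$$

We apply this with $g=U_{m,k}$ and $x=\hat U$, and then show that $S\ge S_q(\hat U)$ with high probability.

## 6 Applications

In this section $k\le n/4$. We take $m=\lfloor n/4\rfloor$, $q=3/2$, $s=1/6$ and $\lambda=1/40$, which satisfy (1).

### 6.1 Random Forests

If responses lie in an interval of length $R$, so does the prediction of any tree that averages them. We may then take $\delta=R$, whatever the splitting rule or leaf size.

**Corollary 1.** *Under Assumption 1 alone, Algorithm 1 has coverage at least $1-\alpha$ and*

$$
\mathbb E|I|\le C_\alpha\left(\sqrt{\operatorname{Var}U_{n,k}}+\frac{Rk}n+\frac R{\sqrt D}\right).
$$

The middle term is unavoidable by Theorem 3(a), so bags of proportional size require some stability. A weak form suffices. For example, an average of $\ell$ nearest neighbors in a randomly chosen metric has $\delta=R/\ell$. Theorem 1(b) or (c) applies to this sensitivity when $\ell\to\infty$ and $\ell=O(\sqrt n)$.

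### 6.2 Optimal Value Estimation in Stochastic Optimization

Let $H_k=\inf_x k^{-1}\sum_{i\le k}f(x,\xi_i)$, where the cost $f$ takes values in an interval of length $K$. This learner is deterministic and has sensitivity at most $K/k$, as shown in [23].

**Corollary 2.** *For deterministic learners of sensitivity at most $K/k$, there is an interval using at most $2D$ calls with coverage at least $1-\alpha$ and*

$$
\mathbb E|I|\le C_\alpha\left(\sqrt{\operatorname{Var}U_{m,k}}+\frac Kn+\frac K{\sqrt{kD}}\right).
$$

*If $k\le n^{1-\eta}$, then $U_{m,k}$ may be replaced by $U_{n,k}$, with a constant depending also on $\eta>0$.*

The budget of order $n/k$ identified in [23] thus gives length $O(K/\sqrt n)$ for all $k\le n/4$. In degenerate problems the interval remains valid and can shrink further as $D$ grows. The corresponding guarantee in [23] has an unspecified $o_p(n^{-1/2})$ remainder.

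## 7 Summary of Findings and Discussion

Below half-sampling, valid inference costs a constant multiple of bagging. From half-sampling onward it costs more, at a rate set by the out-of-bag fraction. The difference matters when the sampling error of the ensemble is much smaller than the range of a single learner.

These results concern rates. The critical value $t_\alpha$ is very large, so Algorithm 1 is a proof of attainability and is not tuned for practice. Where a central limit theorem is available, asymptotically exact intervals will be shorter. The bound $\delta$ must be known and must hold in the worst case. Finally, for $k$ proportional to $n$, the bound (2) involves the sampling error at size $m$. We leave open the best finite-sample dependence on $\operatorname{Var}U_{n,k}$ in that regime.

## References

1. S. Athey, J. Tibshirani and S. Wager. Generalized random forests. *Ann. Statist.* 47, 2019.
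2. R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1956.
3. C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.* 180, 1982.
4. S. Bobkov and M. Ledoux. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields* 107, 1997.
5. L. Breiman. Bagging predictors. *Mach. Learn.* 24, 1996.
6. L. Breiman. Random forests. *Mach. Learn.* 45, 2001.
7. P. Bühlmann and B. Yu. Analyzing bagging. *Ann. Statist.* 30, 2002.
8. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
9. W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley, 1968.
10. M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 2008.
11. W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.
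12. K. Jamieson, D. Haas and B. Recht. The power of adaptivity in identifying statistical alternatives. *NeurIPS*, 2016.
13. R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statist. Neerlandica* 34, 1980.
14. H. Lam. A cheap bootstrap method for fast inference. arXiv:2202.00090.
15. H. Lam and H. Qian. Bounding optimality gap in stochastic optimization via bagging: Statistical efficiency and stability. arXiv:1810.02905.
16. Y. Luo and R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.
17. Y. Luo and R. F. Barber. Is algorithmic stability testable? A unified framework under computational constraints. arXiv:2405.15107.
18. A. Maurer and M. Pontil. Empirical bounds for functions with weak interactions. arXiv:1803.03934.
19. L. Mentch and G. Hooker. Quantifying uncertainty in random forests via confidence intervals and hypothesis tests. *J. Mach. Learn. Res.* 17, 2016.
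20. E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.* 23, 2013.
21. W. Peng, T. Coleman and L. Mentch. Rates of convergence for random forests via generalized U-statistics. *Electron. J. Stat.* 16, 2022.
22. D. M. Ritzwoller and V. Syrgkanis. Order-explicit linearization of high-dimensional U-statistics. arXiv:2405.07860.
23. A. RoyChowdhury and H. Lam. Enhancing statistical-computational balance in uncertainty quantification of bagging: A cheap bootstrap approach. arXiv:2610.16243.
24. R. J. Serfling. Probability inequalities for the sum in sampling without replacement. *Ann. Statist.* 2, 1974.
25. J. Sexton and P. Laake. Standard errors for bagged and random forest estimators. *Comput. Statist. Data Anal.* 53, 2009.
26. S. Wager and S. Athey. Estimation and inference of heterogeneous treatment effects using random forests. *J. Amer. Statist. Assoc.* 113, 2018.
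27. S. Wager, T. Hastie and B. Efron. Confidence intervals for random forests: The jackknife and the infinitesimal jackknife. *J. Mach. Learn. Res.* 15, 2014.
28. T. Xu, R. Zhu and X. Shao. On variance estimation of random forests with infinite-order U-statistics. arXiv:2202.09008.

## 8 Appendix

### 8.1 Cited Results

We use the Efron–Stein, Azuma–Hoeffding and McDiarmid inequalities as stated in [8], together with the following facts.

**(F1)** If $X_1,\ldots,X_B$ are centered and sub-Gaussian with variance proxy $v$, then $\mathbb E\max_b|X_b|\le\sqrt{2v\log(2B)}$. A centered average of $L$ independent variables of range $R$ has proxy $R^2/(4L)$ [8].

**(F2)** $\mathbb P(\mathrm{Bin}(n,m/n)\ge m)\ge1/2$ for integers $1\le m\le n$ [13].

**(F3)** If $T$ is the sum of $a$ draws without replacement from $n$ numbers in $[-1,1]$, then for $y>0$ [24],
$$\mathbb P(T-\mathbb ET\ge y)\le\exp\left(-\frac{y^2}{2a(1-(a-1)/n)}\right).$$

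**(F4)** If $T_a$ is a sum of $a$ independent fair signs and $x_a=o(a^{1/6})$, then $\mathbb P(T_a\ge x\sqrt a)/(1-\Phi(x))\to1$ uniformly on $0\le x\le x_a$. Here $\Phi$ is the standard normal distribution function [9, Ch. VII].

**(F5)** There are $w_j\ge0$ with $\sum_jw_j=\operatorname{Var}h_k$ such that $\operatorname{Var}U_{m,k}=\sum_{j=1}^kw_j\binom kj/\binom mj$ for every $m\ge k$ [11].

### 8.2 Auxiliary Results

The first lemma is a standard fourth-moment estimate.

**Lemma 1.** *Let $\bar Y$ be the average of $L$ i.i.d. variables with mean $\mu$ and range at most $R$. Each of the events $\{\bar Y\ge\mu-R/L\}$ and $\{\bar Y\le\mu+R/L\}$ has probability at least $1/16$.*

*Proof.* By symmetry, consider the first event. Put $X=L(\bar Y-\mu)/R$ and $\tau^2=\mathbb EX^2$. If $\tau\le1$, Cantelli's inequality gives $\mathbb P(X<-1)\le1/2$.

Otherwise $\mathbb EX^4\le3\tau^4+\tau^2\le4\tau^4$. Hölder's inequality gives $\mathbb E|X|\ge\tau^3/(\mathbb EX^4)^{1/2}\ge\tau/2$, so $\mathbb EX_+\ge\tau/4$. By Cauchy–Schwarz, $\mathbb P(X>0)\ge(\mathbb EX_+)^2/\tau^2\ge1/16$. ∎

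**Lemma 2.** *Let $k\le m<n$, let $\nu=(m-k)/(n-k)$, and let $d\ge1$ be an integer. Then*

$$\operatorname{Var}U_{m,k}\le(\operatorname{Var}U_{n,k})^\nu(\operatorname{Var}h_k)^{1-\nu}, \tag{3}$$

$$\operatorname{Var}U_{m,k}\le(en/m)^d\operatorname{Var}U_{n,k}+(k/m)^{d+1}\operatorname{Var}h_k. \tag{4}$$

*Proof.* The inequality $1+\nu y\ge(1+y)^\nu$, with $y=(n-k)/(k-i)$, gives $\frac{k-i}{m-i}\le(\frac{k-i}{n-i})^\nu$. Multiply over $0\le i<j$, insert the result in (F5), and apply Hölder's inequality. This gives (3).

For (4), use $\binom nj/\binom mj\le(en/m)^j$ when $j\le d$, and $\binom kj/\binom mj\le(k/m)^j$ when $j>d$. ∎

Now put $\theta=1/q$ and $\rho=m/n$. Independently for each $i$, let $Y_i=\xi_i$ with probability $\rho$, and otherwise let $Y_i$ be an erasure symbol $\perp$. For $F$ on $(\Xi\cup\{\perp\})^n$, write $\mathcal TF=\mathbb E[F(Y)\mid\xi]$.

**Lemma 3.** *Suppose $\rho(1+s)e^{2(2+s)\lambda}\le1-\theta$. If $F>0$ and $\log F$ has sensitivity at most $2\lambda$, then $\|\mathcal TF\|_{-s}\ge\|F(Y)\|_\theta$.*

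*Proof.* We induct on the number of coordinates with $\rho$ fixed. The sensitivity bound keeps all functions below bounded away from $0$ and $\infty$.

*One coordinate.* Normalize so that $\mathbb EF(Y)=1$. Put $a=\inf F$, $b=\sup F$ and $v=\operatorname{Var}F(Y)$, so that $a\le1\le b\le ae^{2\lambda}$. The variable $\mathcal TF=\rho F(\xi)+(1-\rho)F(\perp)$ lies in $[a,b]$ and has mean one. Its variance is $\rho^2\operatorname{Var}F(\xi)\le\rho v$. Taylor's theorem at $1$ gives

$$
\mathbb E(\mathcal TF)^{-s}\le1+\tfrac12s(1+s)a^{-2-s}\rho v,\qquad
\mathbb EF(Y)^\theta\le1-\tfrac12\theta(1-\theta)b^{-2-s}v,
$$

where the second bound uses $b^{\theta-2}\ge b^{-2-s}$. Since $(1-x)^{-s/\theta}\ge1+sx/\theta$ on $[0,1)$,

$$
(\mathbb EF(Y)^\theta)^{-s/\theta}\ge1+\tfrac12s(1-\theta)b^{-2-s}v\ge\mathbb E(\mathcal TF)^{-s}.
$$

The last step uses $\rho(1+s)(b/a)^{2+s}\le1-\theta$. Raising to the power $-1/s$ proves this case.

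*Induction.* Let primes denote coordinates $2,\ldots,n$, and put $\Psi(y,\xi')=\mathbb E[F(y,Y')\mid\xi']$. For fixed $\xi'$, the oscillation of $\log\Psi(\cdot,\xi')$ is at most $2\lambda$. With the norms on the right taken over $\xi'$,

$$
\|\mathcal TF\|_{-s}^\theta\ge\big\|\mathbb E_{Y_1}\Psi(Y_1,\xi')^\theta\big\|_{-s/\theta}
\ge\mathbb E_{Y_1}\|\Psi(Y_1,\xi')\|_{-s}^\theta\ge\mathbb EF(Y)^\theta .
$$

The first step is the one-coordinate case. The second is the reverse Minkowski inequality, that is, concavity of $\|\cdot\|_{-s/\theta}$ on positive functions. The third is the induction hypothesis. ∎

### 8.3 Proofs of Section 5

#### 8.3.1 Proofs of Section 5.4

*Proof of Theorem 4.* We extend $G$ to samples of any size. If the unerased entries of $y$ form a list $z$ of length $j$, define

$$
F(y)=\begin{cases}\text{the average of }G\text{ over the }m\text{-subsets of }z,&j\ge m,\\ e^{-\lambda(m-j)}\,\mathbb E\,G(z,\xi'_1,\ldots,\xi'_{m-j}),&j<m,\end{cases}
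$$

where the $\xi_i'$ are fresh draws from $P$. We verify three properties.

*(i) $\log F$ has sensitivity at most $2\lambda$.* Replacing one observation by another changes $\log F$ by at most $\lambda$. Now insert a point $x$ into $z$. If $j<m$, this multiplies $F$ by a factor in $[1,e^{2\lambda}]$.

If $j\ge m$, take a uniform $m$-subset of $(z,x)$. When it contains $x$, replace $x$ by a uniformly chosen unused entry of $z$. The result is a uniform $m$-subset of $z$ and differs in at most one point. So insertion changes $\log F$ by at most $\lambda$.

*(ii) $\mathcal TF\le U_n(G)$.* Condition on the data and on $j$. If $j\ge m$, the conditional mean of $F(Y)$ equals $U_n(G)$. If $j<m$, the sensitivity bound gives $F(Y)\le G(z,z')$ for every completion $z'$ to length $m$. Average over uniform completions from the erased observations.

*(iii) $\mathbb EF(Y)^\theta\ge\frac12\mathbb EG^\theta$.* Given any $j\ge m$, concavity of $x^\theta$ bounds the conditional mean of $F(Y)^\theta$ below by $\mathbb EG^\theta$. By (F2), $\mathbb P(j\ge m)\ge1/2$.

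Lemma 3 now gives $\|U_n(G)\|_{-s}\ge\|\mathcal TF\|_{-s}\ge\|F(Y)\|_\theta\ge2^{-q}\|G\|_\theta$. ∎

*Proof of Proposition 2.* Put $\mu=\mathbb E|g-W|$ and $G_\pm=(\kappa+(g-W)_\pm)^q$. Each $\log G_\pm$ has sensitivity at most $\lambda$, and $\mathbb EG_\pm^{1/q}=\kappa+\mu/2$. Apply Markov's inequality to $U_n(G_\pm)^{-s}$, and then Theorem 4. With probability at least $1-2\gamma$, for both signs,

$$
U_n(G_\pm)^{1/q}\ge\gamma^{1/(sq)}\|U_n(G_\pm)\|_{-s}^{1/q}\ge\gamma^{1/(sq)}\mu/4 .
$$

If $x\le W$, then $(g-W)_+\le|g-x|$, and Minkowski's inequality gives $U_n(G_+)^{1/q}\le\kappa+S_q(x)$. If $x>W$, use $G_-$ instead. ∎

#### 8.3.2 Proofs of Section 5.2

*Proof of Theorem 2.* Let $g$ be $U_{m,k}$, viewed as a function of $m$ observations. It has mean $W$ and sensitivity at most $\delta k/m=\lambda\kappa/q$. Also $U_n(g)=U_{n,k}$.

*The scale estimate.* Condition on the data and on $\hat U$, and write $\mathbb P^*$ for the conditional law. For a uniform $m$-subset $A$, put $Z=|g(A)-\hat U|\in[0,R]$ and

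$$Q(u)=\max\{y:\mathbb P^*(Z\ge y)\ge u\},\qquad 0<u\le1.$$

The function $Q$ is nonincreasing, and $S_q(\hat U)^q=\int_0^1Q(u)^q\,du$. Splitting the integral dyadically and using subadditivity of $x^{1/q}$ gives

$$
S_q(\hat U)\le\sum_{j=1}^J2^{-j/q}Q(2^{-j})+2^{-J/q}R. \tag{5}
$$

A resample at level $j$ satisfies $|g(A_{jb})-\hat U|\ge Q(2^{-j})$ with probability at least $2^{-j}$. Given such a resample, apply Lemma 1 in the direction away from $\hat U$. With probability at least $1/16$,

$$|\hat U_{jb}-\hat U|\ge Q(2^{-j})-R/L_j.$$

The resamples are conditionally independent, so

$$
\mathbb P^*\big(M_j+R/L_j<Q(2^{-j})\big)\le\exp(-2^{-j}B_j/16)\le\gamma2^{-j}.
$$

By (5) and a union bound, $S_q(\hat U)\le S$ with probability at least $1-\gamma$.

*Coverage.* Jensen's inequality gives $|\hat U-U_{n,k}|\le S_q(\hat U)$ and $\mathbb E|U_{n,k}-W|\le\mathbb E|g-W|$. By Markov's inequality, $|U_{n,k}-W|\le\gamma^{-1}\mathbb E|g-W|$ with probability at least $1-\gamma$. Combine these facts with Proposition 2 at $x=\hat U$. With probability at least $1-4\gamma=1-\alpha$,

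$$
|\hat U-W|\le S+4\gamma^{-1-1/(sq)}(S+\kappa)\le t_\alpha(S+\kappa).
$$

*Length.* Put $\sigma=\|g-W\|_{q'}$ and $\ell=\log(2D)$. With $C\ge1$ depending only on $\alpha$, the definitions give, for $j\le J$,

$$
B_j\le Cj2^j,\qquad \frac1{L_j}\le\frac{Cj^32^j}D,\qquad 2^J\le D,\qquad 2^{-J}\le\frac{C\ell^3}D. \tag{6}
$$

The last bound follows from $(J+1)(J+2)B_{J+1}>D$.

Each $A_{jb}$ is unconditionally an i.i.d. sample, so $\mathbb E\max_b|g(A_{jb})-W|\le B_j^{1/q'}\sigma$. Also $\mathbb E|\hat U-W|\le\sigma+R/\sqrt D$. Applying (F1) conditionally on the resamples, we obtain

$$
\mathbb EM_j\le2B_j^{1/q'}\sigma+\frac R{\sqrt D}+R\sqrt{\frac{\log(2B_j)}{2L_j}}
\le C(j2^j)^{1/q'}\sigma+CRj^2\sqrt{\frac{2^j}D}. \tag{7}
$$

The term $R/L_j\le R/\sqrt{L_j}$ obeys the same bound. Since $q'>q$, the series $\sum_j2^{-j/q}(j2^j)^{1/q'}$ converges. Therefore

$$
\mathbb ES\le C_{\alpha,q,q'}\,\sigma+\frac{CR}{\sqrt D}\sum_{j=1}^Jj^22^{j(1/2-1/q)}+R\left(\frac{C\ell^3}D\right)^{1/q}.
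$$

If $q<2$, the sum is bounded and the last term is at most $C_{\alpha,q}RD^{-1/2}$. If $q\ge2$, the sum is at most $J^3D^{1/2-1/q}$, so the last two terms are at most $C_\alpha R\ell^3D^{-1/q}$. Since $|I|=2t_\alpha(S+\kappa)$, this proves (2). ∎

*Proof of Proposition 1.* The seed of $\tilde H$ draws a with-replacement bag from $\{1,\ldots,n\}$, conditioned on $N\le\tilde k$. It maps the distinct indices of this bag into $\{1,\ldots,\tilde k\}$ by a uniform injection. The learner then calls $H_k$ on the resulting $k$-tuple of its arguments.

The mean of $\tilde H$ is symmetric. Each argument is used $k/\tilde k$ times on average, which gives the sensitivity bound.

When the arguments form a uniform $\tilde k$-subset of the data, the submitted tuple has the law of a with-replacement bag conditioned on $N\le\tilde k$. This law is at total variation distance $\pi_n$ from the unconditioned one, which gives the second property. ∎

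#### 8.3.3 Proofs of Section 5.3

We perturb the learner using hidden labels attached to the observations. Let $\zeta_1,\zeta_2,\ldots$ be i.i.d. labels in $\{-1,1\}$, independent of $N$. Write $\zeta_A$ for the multiset of labels indexed by $A$.

**Lemma 4.** *In the setting of Theorem 3(a), let $\beta$ map finite multisets of labels to $[0,R/2]$. Suppose that:*

1. *Inserting or removing one label changes $\beta$ by at most $\delta/4$.*
2. *There is an event $\mathcal G$, determined by $\zeta_1,\ldots,\zeta_n$, with $\mathbb P(\mathcal G)\ge1/3$ and*
$$\mathbb P(\beta(\zeta_A)>0\mid\mathcal G)\le\frac1{10D}\quad\text{for every }A\subseteq\{1,\ldots,n\}.$$

*Then $\mathbb E|I|\ge\Delta/4$ at $(P,H_k)$, where $\Delta=\mathbb E\beta(\zeta_1,\ldots,\zeta_N)$.*

*Proof.* Assume $\Delta>0$. Draw $z_1,\ldots,z_M$ independently from $P$, and give each an independent label. The points are almost surely distinct. Let $P'$ be uniform on them, and define

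$$
H_k'(x;\omega)=H_k(x;\omega)+\beta(\text{labels of the distinct }z_i\text{ that occur in }x).
$$

Replacing an argument removes at most one label and inserts at most one. Hence $(P',H_k')$ satisfies Assumptions 1 and 2. Let $W'$ be its target.

Up to an error $O(n^2/M)$, $W'$ is a bounded U-statistic of order $n$ in the $M$ labeled points, with mean $W+\Delta$. So $W'\to W+\Delta$ in probability as $M\to\infty$.

Draw the data from $P'$. With probability tending to one, no $z_i$ is drawn twice, and we condition on this event. After averaging over the construction, the data are i.i.d. from $P$. Their labels $\zeta_1,\ldots,\zeta_n$ and the undrawn points are independent of them.

Run the procedure on these data twice, with $H_k$ and with $H_k'$, using the same seeds and internal randomness. The first run has the law of a run at $(P,H_k)$. It is independent of the labels and of the undrawn points. Because $P$ is atomless, almost surely none of its calls contains an undrawn point.

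Let $A_t$ index the data points in its $t$-th call. If $\beta(\zeta_{A_t})=0$ for all $t$, the two runs agree, by induction on $t$. Given the first run, condition 2 and a union bound show that this has probability at least $\frac13\cdot\frac9{10}=\frac3{10}$.

Let $\mathcal E$ be the event that the first run covers $W$ with length less than $\Delta/2$. If $\mathcal E$ occurs, the runs agree, and $W'>W+\Delta/2$, then the second run misses $W'$. Validity at every $(P',H_k')$ gives $\frac3{10}\mathbb P(\mathcal E)\le\alpha$ on letting $M\to\infty$. Thus

$$\mathbb P(|I|\ge\Delta/2)\ge1-\tfrac1{10}-\tfrac13>\tfrac12 .\qquad ∎$$

*Proof of Theorem 3.* **(a)** Let a label equal $1$ with probability $1/(2n)$. Let $\beta=\delta/4$ if some label equals $1$, and $\beta=0$ otherwise. The event $\mathcal G=\{\zeta_1=\cdots=\zeta_n=-1\}$ has probability at least $1/2$, and on it every $\beta(\zeta_A)$ vanishes. Moreover,

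$$\Delta\ge\frac\delta4\,\mathbb E\big(1-e^{-N/(2n)}\big)\ge\frac{\delta p_n}{16}.$$

Apply Lemma 4.

**(b)** Constants here depend only on $p_0$, and $n$ is large. Use fair signs as labels. Put $c_0=p_0/32$ and $w=c_0\sqrt n$.

*Choosing a bag size.* Without replacement, $N$ is constant. With replacement, $p_n\le1-p_0$ implies $k\le n\log(1/p_0)$, so Efron–Stein gives $\operatorname{Var}N\le Cn$. By Chebyshev's inequality and the pigeonhole principle, there is an integer $a$ with

$$
|a-np_n|\le C\sqrt n,\qquad\mathbb P(|N-a|\le w)\ge c .
$$

In particular, $p_0n/2\le a\le(1-p_0/2)n$.

*The perturbation.* Define

$$
f=1-\frac{a-1}n,\qquad u=\sqrt{2f\log(10D)},\qquad y_0=u\sqrt a-4w,\qquad\beta_0=\min\left\{\frac R2,\frac{\delta w}8\right\}.
$$

For a finite set $A$, put $T(A)=\sum_{i\in A}\zeta_i$ and

$$
Y(A)=T(A)-\big||A|-a\big|,\qquad\beta(\zeta_A)=\beta_0\min\left\{1,\frac{(Y(A)-y_0)_+}w\right\}.
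$$

One insertion or removal changes $Y$ by at most $2$, so condition 1 of Lemma 4 holds.

*The perturbation is hard to find.* Let $\mathcal G=\{\sum_{i\le n}\zeta_i\le-\sqrt n/4\}$. Its probability tends to $\Phi(-1/4)>0.4$.

Given $A\subseteq\{1,\ldots,n\}$, fix $A'\subseteq\{1,\ldots,n\}$ of size $a$ that contains $A$ or is contained in it. Then $Y(A)\le T(A')$. Given the sum of all $n$ labels, $T(A')$ is a sum of $a$ draws without replacement. On $\mathcal G$, its conditional mean is at most $-a/(4\sqrt n)\le-4w$. By (F3),

$$
\mathbb P(Y(A)>y_0\mid\mathcal G)\le e^{-u^2/(2f)}=\frac1{10D}.
$$

This is condition 2.

*The perturbation moves the target.* Write $T_a=\zeta_1+\cdots+\zeta_a$. If $|N-a|\le w$, then $Y(\{1,\ldots,N\})\ge T_a-2w$. If also $T_a\ge u\sqrt a-w$, then $Y\ge y_0+w$ and $\beta=\beta_0$.

We have $w\ge c_0\sqrt a$ and $c_0\le u=O(n^{1/8})$. By (F4) and the bound $1-\Phi(x)\ge ce^{-x^2/2}/(1+x)$ for $x\ge0$,

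$$
\Delta\ge c\beta_0\big(1-\Phi(u-c_0)\big)\ge c\beta_0\,e^{-u^2/2}\,\frac{e^{c_0u}}{1+u}\ge c\beta_0(10D)^{-f}e^{c_0u/2}.
$$

Since $f=1-p_n+O(n^{-1/2})$ and $\log D\le n^{1/4}$, we have $(10D)^{-f}\ge cD^{-(1-p_n)}$. Also $u\ge c\sqrt{\log D}$ and $\beta_0\ge c\min\{R,\delta\sqrt n\}$. Lemma 4 gives the claim.

**(c)** Compare the fair coin with a coin of success probability $1/2+1/(4\sqrt D)$. Both learners ignore their input. The Kullback–Leibler divergence of $D$ biased tosses from $D$ fair tosses is at most $1/4$. By Pinsker's inequality, the total variation distance is at most $8^{-1/2}$.

Under the fair coin, the interval therefore contains both targets with probability at least $1-2\alpha-8^{-1/2}>0.4$. The targets are $R/(4\sqrt D)$ apart. ∎

#### 8.3.4 Proof of Theorem 1

*Lower bounds.* Constant learners and coin-toss learners form consistent sequences. The three lower bounds follow from Theorem 3(a), (c) and (b), respectively. For part (a), pass to a subsequence on which $\delta_np_n$ is bounded below. For part (c), do the same for $\delta_n\sqrt n$, and absorb the leading constant by reducing $c$ and taking $D$ large.

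*Upper bounds.* One call, widened by $R$ on each side, is always a valid interval. This handles $D=1$ and any finite set of sample sizes.

Suppose $\delta_np_n\to0$. Since $p<1$, we have $k/n=O(p_n)$ under both schemes, so $\delta_nk/n\to0$. Choose $\eta,s,\lambda>0$, not depending on $n$, such that

$$
\frac1q:=1-(p+3\eta)(1+s)e^{2(2+s)\lambda}>0 .
$$

Put $m=\lceil(p+2\eta)n\rceil$. Condition (1) then holds for large $n$. Run Algorithm 1 with $\lfloor D/2\rfloor$ in place of $D$.

With replacement, first apply Proposition 1 with $\tilde k=\lceil(p+\eta)n\rceil$, and widen the interval by $\pi_n$. Since $\operatorname{Var}N=O(n)$, we have $\pi_n\to0$. Thus the new problems are consistent whenever the original ones are.

Along a consistent sequence, boundedness makes the variance of the complete estimator tend to zero. In (3), applied to the learner being used, $\nu\ge\eta/2$ for large $n$. The variance at size $m$ therefore also tends to zero. By boundedness, so does the $L^{q'}$ error, with $q'=q+1$. The sensitivity term in (2) is at most $\delta_nk/(\lambda m)\to0$. Hence

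$$
\Lambda(D)\le C_2\,t_\alpha\,\psi_q(\lfloor D/2\rfloor).
$$

If $p<1/2$, small fixed $\eta,s,\lambda$ give $q<2$. This proves (b).

If $p\ge1/2$, take $\eta=s=\lambda=(\log D)^{-1/2}$ with $D$ large. Then $q>2$, so $C_2$ depends only on $\alpha$. Moreover,

$$
\frac1q=1-p-O\big((\log D)^{-1/2}\big),\qquad t_\alpha\le5\gamma^{-1-\sqrt{\log D}} .
$$

It follows that $\Lambda(D)\le D^{-(1-p)}e^{C\sqrt{\log D}}$, which proves (c). ∎

### 8.4 Proofs of Section 6

*Proof of Corollary 1.* Apply Theorem 2 with $q'=2$ and $\delta=R$. Then use (4) with $d=1$, $n/m\le8$ and $\operatorname{Var}h_k\le R^2$. ∎

*Proof of Corollary 2.* Put $\tau=K\sqrt{\log(8D/\alpha)/k}$. Run Algorithm 1 with error level $\alpha/2$, $\delta=K/k$ and $R=2\tau$, and widen the result by $\tau/D$ on each side.

*Coverage.* Let $H^c$ be $H_k$ clipped to $[W-\tau,W+\tau]$. This learner is used only in the analysis, and it satisfies both assumptions. McDiarmid's inequality gives $\mathbb P(|H_k-W|>y)\le2e^{-2ky^2/K^2}$. Hence

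$$
|\mathbb EH^c-W|\le\int_\tau^\infty2e^{-2ky^2/K^2}\,dy\le\tau/D .
$$

Each call is unconditionally made on an i.i.d. sample. So the runs with $H_k$ and $H^c$ differ with probability at most $4De^{-2k\tau^2/K^2}\le\alpha/2$. Theorem 2 applied to $H^c$ gives the coverage claim.

*Length.* Fix a dataset and reveal a uniform bag one index at a time. Transposing two candidates for the next index matches their completions, and changes the final bag in at most one element. Each increment of the Doob martingale of $H_k$ therefore has conditional range at most $K/k$. By Azuma–Hoeffding, a call is conditionally sub-Gaussian with variance proxy $K^2/(4k)$.

Thus (7) holds for the unclipped learner with $K/\sqrt k$ in place of $R$. By (6), the deterministic terms of $S$ and the widening sum to at most

$$C\tau D^{-2/3}\log^4(2D)\le C_\alpha K/\sqrt{kD}.$$

Summing as in Theorem 2, with $q'=2$ and $\kappa\le CK/n$, gives the stated bound.

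Finally, suppose $k\le n^{1-\eta}$. Efron–Stein gives $\operatorname{Var}h_k\le K^2/k$. With $d=1+\lceil1/\eta\rceil$, the last term of (4) is at most $C_\eta(K/n)^2\,k\,(k/n)^{d-1}\le C_\eta(K/n)^2$. This proves the last assertion. ∎
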